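# A Short Derivation of the Linear Minimax MSE Estimator Under Noise Covariance Uncertainties

Claude

*Autonomous unpublished manuscript*

***Abstract*—Eldar determined the linear estimator with the smallest worst-case mean-squared error (MSE) in a full-rank linear model, when the parameter lies in a Euclidean ball and the positive definite noise covariance has known generalized eigenvectors but uncertain eigenvalues. An elementary proof of this theorem, including uniqueness, is given here. An arbitrary linear estimator is tested at a single parameter vector, along the basis direction that it attenuates most. One termwise comparison and one completed square then finish the proof. As in the original statement, a least-favorable covariance is assumed to exist, but the uncertainty set need not be convex. The same argument shows that, for any nonempty compact set of positive definite covariances, the linear minimax estimator is a multiple of the minimax linear unbiased estimator.**

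***Index Terms*—Covariance uncertainty, linear minimax estimation, shrinkage.**

## I. INTRODUCTION

A basic task in signal processing is to recover a deterministic vector $\mathbf x$ from data $\mathbf y=\mathbf{Hx}+\mathbf w$, where $\mathbf H$ is known and $\mathbf w$ is noise with covariance $\mathbf C_w$. No linear estimator has the smallest mean-squared error (MSE) for every $\mathbf x$. Given a bound $\|\mathbf x\|\le U$, however, estimators can be ranked by their worst-case MSE.

For known $\mathbf C_w$, this criterion was studied by Läuter [2], Pinsker [3] and Pilz [4], among others; see [5] for a review. The linear minimax estimator over a ball is a multiple of the weighted least-squares (WLS) estimator [6], [7]. Eldar [1, Theorem 1] extended this result to a covariance whose generalized eigenvalues range over a convex set, and showed that the multiple is determined by the largest WLS variance over that set. Other forms of covariance uncertainty were treated by semidefinite programming in [8].

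The proof in [1] first reduces the estimator to a diagonal matrix, using strict convexity and sign symmetry, and confines the diagonal entries to a compact box. It then applies Sion's minimax theorem [9], solves the maximin problem with a Lagrange multiplier, and verifies that the solution is minimax. The earlier literature offers two other routes. One can quote the known-covariance result, but that result already contains the difficult part, namely the lower bound over all matrices. Alternatively, following [3], [4], one can construct a least-favorable prior on $\mathbf x$ and minimize the average MSE under it.

In this paper, we obtain the lower bound directly. Among the vectors of a suitable orthonormal basis, take the one to which the estimator responds most weakly. Since all other responses are at least as large, this one response bounds the entire variance from below. It also determines the bias in its own direction. The sum of the two terms is a quadratic in a single vector, and its minimum is exactly the minimax value. No reduction of the estimator, minimax theorem, multiplier or prior is needed, and the known-covariance result is obtained as a special case.

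The closest precedent we know concerns *diagonal* estimators. For these it is a familiar step that a small worst-case bias forces every gain, and hence the variance, to be large; see, e.g., [6], [10]. Our observation is that a comparison of this kind applies to an arbitrary matrix, so that diagonality never has to be established.

Section II states the theorem, and Section III contains its complete proof. The remaining sections are not needed for that proof: Section IV carries the argument over to compact sets of positive definite covariances without common structure, and Section V gives an example.

## II. MINIMAX MSE ESTIMATOR

Vectors and matrices are complex, $(\cdot)^*$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean norm. The real case is identical.

Let $\mathbf y=\mathbf{Hx}+\mathbf w$, where $\mathbf H$ is $n\times m$ of rank $m$, the noise $\mathbf w$ has mean zero and positive definite covariance $\mathbf C_w$, and $\|\mathbf x\|\le U$ with $U>0$. The MSE of $\hat{\mathbf x}=\mathbf{Gy}$ is its squared bias plus its variance:

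$$E\{\|\hat{\mathbf x}-\mathbf x\|^2\}=\|\mathbf x-\mathbf{GHx}\|^2+\mathrm{Tr}(\mathbf G\mathbf C_w\mathbf G^*).\tag{1}$$

The uncertainty model of [1] is

$$\mathbf H=\mathbf{QZ}\Sigma\mathbf V^*,\qquad \mathbf C_w=\mathbf Q\,\mathrm{diag}(\delta_1,\ldots,\delta_n)\,\mathbf Q^*.\tag{2}$$

Here $\mathbf Q$ is invertible, $\mathbf V$ is unitary, $\mathbf Z=[\mathbf I_m\ \mathbf 0]^*$, and $\Sigma=\mathrm{diag}(\sigma_1,\ldots,\sigma_m)$ with $\sigma_i>0$. These matrices are known, while $\boldsymbol\delta=(\delta_1,\ldots,\delta_n)$ ranges over a set $\mathcal U\subseteq(0,\infty)^n$. The last $n-m$ entries of $\boldsymbol\delta$, which form the block $\Theta$ of [1], may be fixed, unrestricted or coupled to the others. The factorization of $\mathbf H$ is that of [1, eq. (11)]; in the theorem as printed there, $\mathbf Q$ and $\mathbf V$ are interchanged in this formula by a misprint.

*Theorem 1 (Eldar [1]):* In the model (2), let $\mathcal U\subseteq(0,\infty)^n$, and suppose that $\hat{\boldsymbol\delta}\in\mathcal U$ maximizes $\sum_{i=1}^m\delta_i/\sigma_i^2$ over $\mathcal U$. Put

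$$\gamma=\sum_{i=1}^m\frac{\hat\delta_i}{\sigma_i^2},\qquad \alpha=\frac{U^2}{U^2+\gamma}.$$

Then the problem

$$\min_{\hat{\mathbf x}=\mathbf{Gy}}\ \sup_{\|\mathbf x\|\le U,\ \boldsymbol\delta\in\mathcal U}E\{\|\hat{\mathbf x}-\mathbf x\|^2\}$$

has the unique solution

$$\hat{\mathbf G}=\alpha\mathbf V\Sigma^{-1}\mathbf Z^*\mathbf Q^{-1},$$

and its value is $\alpha\gamma=U^2\gamma/(U^2+\gamma)$.

The statement in [1] also requires $\mathcal U$ to be convex. We do not use this assumption.

To interpret the result, let $\Delta=\mathrm{diag}(\delta_1,\ldots,\delta_m)$. From (2),

$$\mathbf H^*\mathbf C_w^{-1}=\mathbf V\Sigma\Delta^{-1}\mathbf Z^*\mathbf Q^{-1},\qquad \mathbf H^*\mathbf C_w^{-1}\mathbf H=\mathbf V\Sigma^2\Delta^{-1}\mathbf V^*.$$

The WLS matrix $(\mathbf H^*\mathbf C_w^{-1}\mathbf H)^{-1}\mathbf H^*\mathbf C_w^{-1}$ therefore equals $\hat{\mathbf G}/\alpha$ for every $\boldsymbol\delta$, and the WLS variance is $\sum_{i=1}^m\delta_i/\sigma_i^2$. Thus, as noted in [1], the minimax estimator shrinks the WLS estimate by the factor suited to the least-favorable covariance.

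## III. PROOF OF THE THEOREM

We show that $\hat{\mathbf G}$ has worst-case MSE at most $\alpha\gamma$, that no matrix does better, and that no other matrix does as well.

Let $\mathbf q_j$ and $\mathbf v_i$ be the columns of $\mathbf Q$ and $\mathbf V$. By (2), $\mathbf{Hv}_i=\sigma_i\mathbf q_i$ and $\mathbf C_w=\sum_j\delta_j\mathbf q_j\mathbf q_j^*$. For any $\mathbf G$, write

$$\mathbf b_i=\mathbf{GHv}_i=\sigma_i\mathbf{Gq}_i,\qquad 1\le i\le m,$$

for its noise-free response to $\mathbf v_i$. The MSE (1) is then

$$\mathcal M(\mathbf G,\boldsymbol\delta,\mathbf x)=\|\mathbf x-\mathbf{GHx}\|^2+\sum_{i\le m}\frac{\delta_i}{\sigma_i^2}\|\mathbf b_i\|^2+\sum_{j>m}\delta_j\|\mathbf{Gq}_j\|^2.\tag{3}$$

### A. Upper Bound

Since the $\mathbf q_j$ form a basis, $\hat{\mathbf G}$ is the only matrix with

$$\mathbf b_i=\alpha\mathbf v_i\quad(i\le m),\qquad \mathbf{Gq}_j=\mathbf 0\quad(j>m).\tag{4}$$

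In particular $\hat{\mathbf G}\mathbf H=\alpha\mathbf I$. Hence, for $\|\mathbf x\|\le U$ and $\boldsymbol\delta\in\mathcal U$,

$$\mathcal M(\hat{\mathbf G},\boldsymbol\delta,\mathbf x)\le(1-\alpha)^2U^2+\alpha^2\gamma=\alpha\gamma.$$

### B. Lower Bound

Given any $\mathbf G$, let $\mathbf b_k$ be a shortest vector among $\mathbf b_1,\ldots,\mathbf b_m$. Evaluate (3) at $\boldsymbol\delta=\hat{\boldsymbol\delta}$ and $\mathbf x=U\mathbf v_k$. Replacing each $\|\mathbf b_i\|$ by $\|\mathbf b_k\|$ and dropping the last sum gives

$$\mathcal M(\mathbf G,\hat{\boldsymbol\delta},U\mathbf v_k)\ge U^2\|\mathbf v_k-\mathbf b_k\|^2+\gamma\|\mathbf b_k\|^2.\tag{5}$$

Since $\|\mathbf v_k\|=1$ and $\alpha(U^2+\gamma)=U^2$, completing the square yields

$$U^2\|\mathbf v_k-\mathbf b_k\|^2+\gamma\|\mathbf b_k\|^2=\alpha\gamma+(U^2+\gamma)\|\mathbf b_k-\alpha\mathbf v_k\|^2\ge\alpha\gamma.\tag{6}$$

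Thus $\hat{\mathbf G}$ is minimax, with value $\alpha\gamma$.

### C. Uniqueness

If $\mathbf G$ is minimax, then equality holds in (5) and (6). All entries of $\hat{\boldsymbol\delta}$ are positive, so equality in (5) means that $\mathbf{Gq}_j=\mathbf 0$ for $j>m$ and that all the $\mathbf b_i$ have the same length. Every index $i\le m$ can therefore serve as $k$, and equality in (6) gives $\mathbf b_i=\alpha\mathbf v_i$. These are the conditions (4), so $\mathbf G=\hat{\mathbf G}$. ∎

## IV. UNSTRUCTURED UNCERTAINTY SETS

Without the structure (2) there is no preferred basis, but we can still choose the most attenuated direction among all unit vectors. This reduces the minimax problem to its unbiased counterpart.

Let $\mathcal Q$ be a nonempty compact set of positive definite $n\times n$ matrices, and denote the worst-case variance by

$$\nu(\mathbf G)=\max_{\mathbf C_w\in\mathcal Q}\mathrm{Tr}(\mathbf G\mathbf C_w\mathbf G^*).$$

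As an attained maximum of positive definite quadratic forms, $\nu$ is strictly convex and continuous, and it tends to infinity with $\mathbf G$. It therefore has a unique minimizer $\hat{\mathbf L}$ on the affine set $\{\mathbf L:\mathbf{LH}=\mathbf I\}$, which is nonempty because $\mathbf H$ has rank $m$. The estimator $\hat{\mathbf L}\mathbf y$ is the minimax linear unbiased estimator.

*Theorem 2:* Let $\mathbf H$ have rank $m$, and let $\mathcal Q$ be a nonempty compact set of positive definite covariances. Put $\gamma=\nu(\hat{\mathbf L})$ and $\alpha=U^2/(U^2+\gamma)$. Then $\alpha\hat{\mathbf L}\mathbf y$ is the unique linear estimator minimizing the worst-case MSE over $\|\mathbf x\|\le U$ and $\mathbf C_w\in\mathcal Q$, and the minimax value is $\alpha\gamma$.

*Proof:* By (1), the worst-case MSE is

$$\mathcal R(\mathbf G)=\max_{\|\mathbf x\|\le U}\|\mathbf x-\mathbf{GHx}\|^2+\nu(\mathbf G).$$

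This function is strictly convex, so it has at most one minimizer. Moreover, $\mathcal R(\alpha\hat{\mathbf L})=(1-\alpha)^2U^2+\alpha^2\gamma=\alpha\gamma$.

Given $\mathbf G$, choose a unit vector $\mathbf v$ for which $\mathbf b=\mathbf{GHv}$ is shortest. We claim that $\nu(\mathbf G)\ge\gamma\|\mathbf b\|^2$. This is clear if $\mathbf b=\mathbf 0$. Otherwise $\mathbf{GH}$ is invertible, and $\mathbf L=(\mathbf{GH})^{-1}\mathbf G$ satisfies $\mathbf{LH}=\mathbf I$. For every $\mathbf w$,

$$\|\mathbf{Gw}\|^2=\|\mathbf{GH}(\mathbf{Lw})\|^2\ge\|\mathbf b\|^2\|\mathbf{Lw}\|^2.$$

Taking expectations and maximizing over $\mathcal Q$ gives $\nu(\mathbf G)\ge\|\mathbf b\|^2\nu(\mathbf L)\ge\gamma\|\mathbf b\|^2$, as claimed. Choosing $\mathbf x=U\mathbf v$ and completing the square as in (6), we obtain

$$\mathcal R(\mathbf G)\ge U^2\|\mathbf v-\mathbf b\|^2+\gamma\|\mathbf b\|^2\ge\alpha\gamma.\qquad∎$$

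For $m=1$, the factorization $\mathbf G=(\mathbf{GH})\mathbf L$ is the classical splitting of a linear rule into a total weight and normalized weights. A recent use in a scalar minimax problem with uncertain variances is [11, Proposition 1].

## V. EXAMPLE

The following example shows that the argument works even when the minimization over estimators cannot be exchanged with the maximization over covariances. Take

$$\mathbf H=[1\ \ 1]^*,\qquad U=1,\qquad \mathcal Q=\{\mathrm{diag}(1,3),\ \mathrm{diag}(3,1)\}.$$

Two sensors measure the same scalar, and it is not known which is noisier. An unbiased estimator has $\mathbf L=[t\ \ 1-t]$. The larger of its two variances is at least their average, so

$$\nu(\mathbf L)\ge2\left(|t|^2+|1-t|^2\right)\ge1,$$

with equality at $t=1/2$. Hence $\gamma=1$. By Theorem 2, the linear minimax estimator is $(y_1+y_2)/4$, with worst-case MSE $1/2$.

If the covariance were known, the WLS variance would be $3/4$ in either case. Theorem 2, applied to a single covariance, would then give the smaller value $3/7$. Thus no member of $\mathcal Q$ yields the sharp lower bound through the known-covariance result, whereas the comparison used in Sections III and IV does.
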